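# THE SPECTRUM OF FINITELY SMOOTH MERCER KERNEL MATRICES AT RANDOM KNOTS ON THE UNIT SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a zonal Mercer kernel on $S^q$, $q\ge2$, with eigenvalues of order $(1+l)^{-q-2\nu}$, $\nu>0$, and let $N$ knots be drawn independently from a bounded density. We determine, in probability, the order of all $N$ eigenvalues of the kernel matrix simultaneously. The smallest has order $N^{-4\nu/q}$ if $\nu<1$, $N^{-4/q}\ln N$ if $\nu=1$, and $N^{-2(\nu+1)/q}$ if $\nu>1$. When the eigenvalues of $K$ are asymptotic to a power, we also prove a Poisson limit law for the bottom of the spectrum and a limit law for its bulk.

## 1. INTRODUCTION

Covering numbers of reproducing kernel Hilbert spaces control the sample error in learning theory. D. X. Zhou [1, 2] reduced their estimation to that of the inverse of a kernel matrix. Sheng, Wang and Chen [3] carried this out on the sphere, where the main step is a bound for the inverse matrix at well separated knots; see [4] for later work. The knots that occur in learning, however, are random samples, and these are badly separated. We study the kernel matrix of such a sample. Its eigenvalues are the squared semi-axes of the unit ball of the space restricted to the sample.

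Let $q\ge2$. Let $\mu_q$ be the surface measure on $S^q$, with total mass $\omega_q$. Let $d_l^q$ be the dimension of the space of spherical harmonics of degree $l$, and $P_l^{q+1}$ the Legendre polynomial with $P_l^{q+1}(1)=1$. We consider

$$K(x,y)=\sum_{l=0}^\infty\lambda_l\frac{d_l^q}{\omega_q}P_l^{q+1}(x\cdot y),\qquad \lambda_l\asymp(1+l)^{-q-2\nu},\quad \nu>0. \tag{1}$$

The space $\mathcal H_K$ is the Sobolev space $H^\tau(S^q)$, $\tau=\nu+q/2$, with an equivalent norm. Let $x_1,x_2,\dots$ be independent with law $\rho\,d\mu_q$, where $\rho$ is bounded. Denote by $e_1\le\dots\le e_N$ the eigenvalues of $A=(K(x_i,x_j))_{i,j\le N}$.

For quasi-uniform knots, [3, Lemma 2.4] gives $e_1\ge cN^{-2\nu/q}$. For general knots, the classical estimates bound $e_1$ below by the power $2\nu$ of the separation distance (see [5] and [6, Chapter 12]). A random sample has separation of order $N^{-2/q}$, which gives $e_1\ge cN^{-4\nu/q}$. Nearly matching bounds of this type are known for the ReLU tangent kernel, whose singularity corresponds to $\nu=1/2$ [7]. At the other end, roughly the largest $N/\ln N$ eigenvalues follow those of the integral operator (see [8, 9]). If the eigenfunction values are replaced by independent sub-Gaussian variables, this agreement persists to the last eigenvalue [10], which would suggest $e_1\asymp N^{-2\nu/q}$.

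For $\nu>1$ neither of these two orders is correct. For $0<\theta\le1$ put

$$\psi(\theta)=\begin{cases}\theta^{2\nu},&\nu<1,\\ \theta^2\ln(e/\theta),&\nu=1,\\ \theta^2,&\nu>1,\end{cases}
\qquad
b_{N,k}=\frac{N}{(N+1-k)^{1+2\nu/q}}\,\psi\big((k/N)^{1/q}\big). \tag{2}$$

We prove that for each $\delta>0$ and all large $N$, with probability at least $1-\delta$,

$$e_k\asymp b_{N,k}\qquad\text{for all }1\le k\le N, \tag{3}$$

with constants depending on $K,\rho,\delta$. If moreover $\lambda_ll^{q+2\nu}\to1$, we find the limit laws of the bottom and of the bulk of the spectrum. We know of no earlier determination of even the order of $e_1$ for $\nu>1$. The circle and kernels with exponentially decaying eigenvalues are not treated.

Two facts lie behind the case $\nu>1$. First, although clusters of many knots support divided differences of high order, only pairs of knots contribute to the bottom of the spectrum. Our proof of this uses $q\ge2$. Second, the eigenvalue created by a pair depends on the surrounding knots, through the error with which they determine a gradient.

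Several ideas come from earlier work. Localized Lagrange functions with products of distances were used for clustered Vandermonde matrices in [11], and the spectrum of one shrinking cluster was found in [12]. The Poisson law for short distances is due to Silverman and Brown [13]. Lemma 4.2 is a form of the screening effect in kriging [14]. Bulk limits for kernels of shrinking bandwidth were obtained by Bordenave [15].

Section 2 proves the lower half of (3), and Section 3 the upper half. Section 4 contains the limit laws.

We write $n=N^{1/q}$, and $B_R$ for the closed ball of radius $R$ about the origin of $\mathbb R^q$. Positive constants $c,C$ may change from line to line. A vector $\gamma$ is identified with the measure $\sum\gamma_i\delta_{x_i}$, and $|\gamma|$ is its Euclidean norm. The reproducing property gives

$$\|\gamma\|_*^2:=\sup_f\frac{\gamma(f)^2}{\|f\|_K^2}=\gamma^\top A\gamma,\qquad y^\top A^{-1}y=\min\{\|f\|_K^2:f(x_i)=y_i\}. \tag{4}$$

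For $\Omega\subset\mathbb R^q$, let $I_\Omega(f)=\int_\Omega|\nabla^\tau f|^2$ if $\tau$ is an integer. Otherwise let

$$I_\Omega(f)=c_{q,\tau}\int_\Omega\int_\Omega\frac{|\nabla^{[\tau]}f(x)-\nabla^{[\tau]}f(y)|^2}{|x-y|^{q+2(\tau-[\tau])}}\,dx\,dy .$$

These forms vanish on the space $\mathcal P$ of polynomials of degree less than $\tau$. Put $I=I_{\mathbb R^q}$, normalized so that $I(f)=(2\pi)^{-q}\int|\xi|^{2\tau}|\hat f|^2$ on $H^\tau(\mathbb R^q)$. Its dual form is

$$J(\gamma)=\sup_{f\in C_c^\infty}\frac{\gamma(f)^2}{I(f)}=(2\pi)^{-q}\int|\xi|^{-2\tau}|\hat\gamma|^2 .$$

Multiplying all lengths by $h$ multiplies $I$ by $h^{-2\nu}$ and, on measures, $J$ by $h^{2\nu}$. In normal coordinates, $\|f\|_K^2\asymp I(f)$ for $f$ supported in a cap of radius at most $1$. With $v_q$ the volume of $B_1$, put

$$a_\nu=(2\pi)^{-q}\int\frac{1-\cos\xi_1}{|\xi|^{q+2\nu}}\,d\xi\quad(\nu<1),\qquad a_1=\tfrac12(2\pi)^{-q}v_q .$$

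A *Poisson sample of mean $N$* is a Poisson process of intensity $N\rho\,d\mu_q$. It can be realized as an initial segment of $(x_i)$ of independent Poisson length. Expected sums over its points are computed by the Mecke formula [16, Chapter 4]. By interlacing, adding knots cannot increase the $k$-th smallest eigenvalue.

## 2. THE LOWER BOUND ESTIMATES

**Theorem 2.1.** *Let $K$ satisfy (1) and let $\rho$ be bounded. For every $\delta>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-\delta$,*

$$e_k\ge c\,b_{N,k},\qquad 1\le k\le N. \tag{5}$$

For $k=1$ and $\nu>1$ this improves the separation bound by the factor $N^{2(\nu-1)/q}$. The proof constructs local Lagrange functions and needs three lemmas.

**Lemma 2.1.** *Let $f_a\in\mathcal H_K$ be a finite family, and let $m_a$ be the number of supports that meet the support of $f_a$. Then $\|\sum f_a\|_K^2\le C\sum m_a\|f_a\|_K^2$.*

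*Proof.* In a fixed finite atlas, an equivalent squared norm is an integral of squares of derivatives at one point and of differences of derivatives at two points. At each point, the sum of $1/m_a$ over the supports containing it is at most $1$. Apply the Cauchy–Schwarz inequality with weights $m_a$ to each integrand. ∎

**Lemma 2.2.** *Let $\nu\le1$, and let $Y\subset\mathbb R^q$ be locally finite with $0\in Y$. As $z\to0$, there are $f_z\in H^\tau$ supported in $B_1$ such that*

$$f_z|_Y=0,\qquad f_z(z)=1,\qquad I(f_z)\le\frac{1+o(1)}{2a_\nu\psi(|z|)} .$$

*Proof.* The squared norm of $\delta_z-\delta_0$ on $H^\tau(\mathbb R^q)$ is

$$(2\pi)^{-q}\int|e^{iz\cdot\xi}-1|^2(1+|\xi|^2)^{-\tau}d\xi=(2a_\nu+o(1))\psi(|z|). \tag{6}$$

Let $g_z$ be the unit vector at which this norm is attained. On each smooth test function the functional is $O(|z|)$, whereas $\psi(|z|)/|z|^2\to\infty$. Thus $g_z\to0$ weakly, and hence locally uniformly.

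Take a smooth $0\le\chi\le1$, supported inside $B_1$ and equal to $1$ near $0$. The commutator $[(1-\Delta)^{\tau/2},\chi]$ is compact from $H^\tau$ to $L^2$, so $I(\chi g_z)\le1+o(1)$. Remove the finitely many nonzero values of $\chi g_z$ on $Y$ by subtracting multiples of fixed bumps, each constant near $0$. This changes the norm by $o(1)$ and preserves the difference of the values at $z$ and $0$. Divide by that difference and use (6). ∎

Put $h=\alpha/n$, where $\alpha>0$ is a small constant. For a knot $x$, let $M$ be the number of other knots within distance $2h$. Call $x$ *$\theta$-regular* if some $f$, supported in the cap of radius $h$ about $x$, equals $1$ at $x$, vanishes at all other knots, and satisfies

$$(1+M)\|f\|_K^2\le n^{2\nu}/\psi(\theta).$$

By Lemma 2.1, data $y$ supported on $\theta$-regular knots have an interpolant $f$ with

$$\|f\|_K^2\le Cn^{2\nu}|y|^2/\psi(\theta). \tag{7}$$

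The next lemma says that irregular knots are rare, and that most of them belong to close pairs.

**Lemma 2.3.** *There are $\alpha,\theta_0>0$ and a bounded function $\varepsilon(L)$, tending to $0$ as $L\to\infty$, with the following property. If a fixed point $x$ is added to a Poisson sample $X$ of mean $N\ge1$, then for $\theta\le\theta_0$ and $L\ge0$,*

$$\mathbb E\big[1+M;\ x\text{ is not }\theta\text{-regular},\ d(x,X)\ge L\theta/n\big]\le\big(\varepsilon(L)+C\theta^{1/3}\big)\theta^q. \tag{8}$$

*Proof.* Use normal coordinates at $x$ with unit of length $h$. The other knots in $B_2$ form a Poisson process of intensity at most $D=\alpha^q\|\rho\|_\infty$. Write them as $r_ju_j$, where $|u_j|=1$ and $r_1\le\dots\le r_M$. If $M=0$ and $\theta$ is small, a fixed bump shows that $x$ is regular.

*The case $\nu>1$.* The affine function $r_j-u_j\cdot y$ has bounded coefficients, vanishes at the $j$-th knot, and equals $r_j$ at $0$. The product of all these functions is not quite good enough, so we treat the two nearest knots together.

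Let $\varphi$ be the angle between $u_1$ and $u_2$. In their plane choose $w$ with

$$w\cdot u_1=\sin\varphi,\qquad w\cdot u_2=(r_1/r_2)\sin\varphi .$$

The basis dual to $u_1,u_2$ has vectors of length $1/\sin\varphi$, so $|w|\le2$. The function $r_1\sin\varphi-w\cdot y$ vanishes at both knots. Use it in place of the first two factors when $\sin\varphi>r_2$. We obtain a polynomial $p$ that vanishes at all $M$ knots, with

$$p(0)=r_1G,\qquad G=\max(r_2,\sin\varphi)\prod_{j=3}^Mr_j,$$

where $G=1$ if $M=1$. Each factor is a uniformly bounded multiplier on the $H^\tau$ functions supported in $B_1$. Hence $I(\chi p)\le C^M$ for a fixed bump $\chi$ with $\chi(0)=1$. Irregularity therefore implies

$$r_1\le C_1^M\alpha^{-\nu}\theta/G, \tag{9}$$

with $C_1$ independent of $\alpha$.

For a given $M\ge2$, the density of the ordered knots is at most $D^M$. Since $G$ does not depend on $r_1$, integrating $r_1^{q-1}dr_1$ over (9) gives at most $(C_1^M\alpha^{-\nu}\theta)^qG^{-q}$. Next,

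$$\int_{S^{q-1}}\max(r_2,\sin\varphi)^{-q}\,du_1\le C/r_2 .$$

Because $q\ge2$, the remaining radial integral converges:

$$\int_{0<r_2<\dots<r_M<2}r_2^{q-2}\,dr_2\prod_{j=3}^M\frac{dr_j}{r_j}=\frac{2^{q-1}}{(q-1)^{M-1}} .$$

Thus this value of $M$ contributes at most $\alpha^{-q\nu}\theta^q(C_2D)^M$ to (8), with $C_2$ independent of $\alpha$. The same bound is immediate for $M=1$. Fix $\alpha$ so that $C_2D\le1/2$, and sum over $M$.

The additional condition $r_1\ge L\theta/\alpha$ restricts this convergent sum of integrals to the set $C_1^M/G\ge L\alpha^{\nu-1}$, which does not depend on $\theta$. Dominated convergence gives $\varepsilon(L)\to0$.

*The case $\nu<1$.* A bump of radius $r_1/2$ shows that irregularity implies

$$r_1\le C(1+M)^{1/(2\nu)}\theta. \tag{10}$$

Apply the Mecke formula to the knot that satisfies (10). The left side of (8) is then at most

$$C\theta^q\,\mathbb E\big[(2+M)^{1+q/(2\nu)};\ C(2+M)^{1/(2\nu)}\ge L\big],$$

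which has the required form.

*The case $\nu=1$.* The events $r_2<\theta^{2/3}$ and $M>\theta^{-1/3}$ contribute $O(\theta^{4q/3})$ to (8), so we discard them. For small $\theta$, irregularity and a bump of radius $r_1/2$ then give $r_1<\theta^{3/4}$. Apply Lemma 2.2 with $Y=\{0\}$, rescaled to the ball of radius $\theta^{2/3}$, and subtract the resulting function from a bump equal to $1$ on half of that ball. This gives a Lagrange function for $x$ with

$$I(f)\le\frac{C}{r_1^2\ln(e\theta^{2/3}/r_1)}\le\frac{C}{r_1^2\ln(e/\theta)} .$$

So (10) holds again, and we conclude as before. ∎

*Proof of Theorem 2.1.* With probability tending to $1$, the knots are contained in a Poisson sample of mean $2N$. Let $W(\theta)$ be the number of irregular knots of that sample, regularity being defined with $2N$ in place of $N$.

Regularity depends only on the knots within distance $2h$. In the Mecke formula for the variance, knots more than $4h$ apart therefore contribute nothing. The knots at distance between $2h$ and $4h$ from $x$ are independent of its regularity. Lemma 2.3 with $L=0$ now gives

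$$\mathbb EW(\theta)+\operatorname{Var}W(\theta)\le CN\theta^q. \tag{11}$$

Put $\theta_k=(k/(LN))^{1/q}$ with $L$ large. By Chebyshev's inequality, $\Pr(W(\theta_k)\ge k)\le C/(Lk)$. The sum over $k=1,2,4,\dots$ is at most $C/L$. Outside these events, (4), (7) and the minimax principle give

$$e_k\ge c_Ln^{-2\nu}\psi\big((k/N)^{1/q}\big),\qquad1\le k\le N. \tag{12}$$

This proves (5) whenever $N+1-k$ is at least a fixed multiple of $N$.

For the remaining eigenvalues, let $m\le N/L$ be a power of $2$. Divide the sphere into $m$ cells of equal area and diameter at most $Cm^{-1/q}$. Since $\rho$ is bounded, at least $cm$ cells have probability at least $1/(2m)$. Keep a fixed proportion of them whose $m^{-1/q}$-neighbourhoods are disjoint. By the Chernoff and Markov inequalities, half of the kept cells contain at least $N/(4m)$ knots each, except with probability $2e^{-N/(16m)}$. The sum of these probabilities over $m$ is small when $L$ is large.

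For each such cell take a bump $\phi_a$, equal to $1$ on the cell and supported in its neighbourhood, with $\|\phi_a\|_K^2\le Cm^{2\nu/q}$. Let $\gamma$ equal $t_a$ at the knots of the $a$-th cell and $0$ elsewhere, and let $f=\sum t_a\phi_a$. Then

$$\gamma(f)=|\gamma|^2,\qquad \|f\|_K^2\le Cm^{1+2\nu/q}|\gamma|^2/N .$$

By (4), at least $cm$ eigenvalues exceed $cNm^{-1-2\nu/q}$. Together with (12), this proves (5). ∎

## 3. THE UPPER BOUND ESTIMATES

**Theorem 3.1.** *Let $K$ satisfy (1) and let $\rho$ be bounded. For every $\delta>0$ there is $C>0$ such that, for all large $N$, with probability at least $1-\delta$,*

$$e_k\le C\,b_{N,k},\qquad1\le k\le N. \tag{13}$$

For $\nu>1$, testing $A$ on the difference of the two closest knots gives only $e_1\le CN^{-4/q}$. We shall correct this difference by small weights at neighbouring knots, so that it annihilates polynomials.

**Lemma 3.1.** *If a finitely supported measure $\gamma$ in a cube $Q$ annihilates $\mathcal P$, then*

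$$\gamma(f)^2\le CJ(\gamma)I_Q(f),\qquad f\in H^\tau(Q). \tag{14}$$

*If such measures $\gamma_a$ lie in disjoint cubes of a fixed coordinate cap, then $\|\sum\gamma_a\|_*^2\le C\sum J(\gamma_a)$.*

*Proof.* Inequality (14) is scale invariant, so let $Q$ be the unit cube. The Bramble–Hilbert lemma, which also holds for fractional orders [17], gives $p\in\mathcal P$ with $\|f-p\|_{H^\tau(Q)}^2\le CI_Q(f)$. Extend $f-p$ to $H^\tau(\mathbb R^q)$ and use the definition of $J$. The second assertion follows from (14) and $\sum I_{Q_a}(f)\le C\|f\|_K^2$. ∎

Let $U\ni0$ be unisolvent for $\mathcal P$, with Lagrange polynomials $p_y$, $y\in U$. Put

$$\beta_z=\delta_z-\sum_{y\in U}p_y(z)\delta_y. \tag{15}$$

This measure annihilates $\mathcal P$.

**Lemma 3.2.** *For $|z|\le1$ we have $J(\beta_z)\le C\psi(|z|)$, uniformly under small perturbations of $U$. If $\nu\le1$, then $J(\beta_z)=(2a_\nu+o(1))\psi(|z|)$ as $z\to0$. If $\nu>1$, then as $\theta\to0$, the measures $\beta_{\theta w}/\theta$ converge in the norm $J^{1/2}$ to the functional*

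$$f\mapsto\partial_wf(0)-\sum_{y\in U}\partial_wp_y(0)f(y).$$

*Proof.*Ting $p_y(z)=\delta_{y,0}+O(|z|)$, we have $\hat\beta_z(\xi)=e^{-iz\cdot\xi}-1+O(|z|)$ uniformly in $\xi$. For $|\xi|\le1$, subtract from the exponential its Taylor polynomial in $\mathcal P$. The remainder has local $C^1$ norm $O(|\xi|^\tau)$, so $|\hat\beta_z(\xi)|\le C|z||\xi|^\tau$. Therefore

$$J(\beta_z)^{1/2}=\Big((2\pi)^{-q}\int_{|\xi|>1}\frac{|e^{iz\cdot\xi}-1|^2}{|\xi|^{q+2\nu}}\,d\xi\Big)^{1/2}+O(|z|).$$

This gives the first two assertions. The same bounds give the third by dominated convergence. ∎

*Proof of Theorem 3.1.* Split the series (1) at a degree of order $j^{1/q}$, so that the first part has rank at most $j/2$. The matrix of the second part is positive semidefinite and has trace at most $CNj^{-2\nu/q}$. Hence, for every set of knots,

$$e_{N+1-j}\le CNj^{-1-2\nu/q}. \tag{16}$$

This proves (13) for $k\ge N/L$, for any fixed $L$.

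For smaller $k$, pass to a Poisson sample of mean $N/2$, which is contained in the knots with probability tending to $1$. Choose a coordinate cap in which $\{\rho\ge c\}$ has positive measure. Inside the unit cube, fix small disjoint balls about the points of a unisolvent set. Copy this pattern into each cube of a grid of mesh $1/n$ in the cap. By the Lebesgue density theorem, for large $N$ there are at least $cN$ cubes in which every ball has Poisson mean between two positive constants.

Call such a cube *good* if its first ball contains exactly two knots, at distance at most $\theta/n$, and every other ball contains a knot. For $\theta\le1$ this has probability at least $c\theta^q$. Indeed, divide the first ball into $O(\theta^{-q})$ pieces of diameter $\theta/n$; the sum of the squares of their means is at least $c\theta^q$. Different cubes are independent. Taking $\theta=(Lk/N)^{1/q}$, we get at least $k$ good cubes, except with probability $e^{-cLk}$. The sum over $k$ is small when $L$ is large.

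Each good cube carries a translated and rescaled measure (15), of Euclidean norm at least $1$. These measures have disjoint supports. On their span, Lemmas 3.1 and 3.2 give $\|\gamma\|_*^2\le Cn^{-2\nu}\psi(\theta)|\gamma|^2$. Thus $e_k\le Cn^{-2\nu}\psi(\theta)$, which proves (13). ∎

**Corollary 3.1.** *Under the same assumptions, with probability at least $1-\delta$ and with constants depending on $\delta$, for all large $N$,*

$$\|A^{-1}\|\asymp\begin{cases}N^{4\nu/q},&\nu<1,\\ N^{4/q}/\ln N,&\nu=1,\\ N^{2(\nu+1)/q},&\nu>1.\end{cases}$$

*The condition number of $A$ has order $N\|A^{-1}\|$.*

By (4), an equivalent norm changes each eigenvalue by a bounded factor. So (3) also holds for every non-zonal kernel whose space is $H^\tau(S^q)$. By a chart and a cutoff, it holds as well for Matérn kernels on $\mathbb R^q$ with a bounded, compactly supported sampling density.

## 4. THE LIMIT LAWS

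In this section we assume, in addition to (1), that

$$\lambda_ll^{q+2\nu}\to1. \tag{17}$$

Let $\Xi$ be a Poisson process of intensity $1$ in $\mathbb R^q$. For $\nu>1$ define a random positive definite matrix $\Sigma$ by

$$w^\top\Sigma w=\sup\Big\{\frac{(\partial_wf(0))^2}{I(f)}:\ f\in C_c^\infty,\ f=0\text{ on }\Xi\cup\{0\}\Big\}. \tag{18}$$

It is finite by Lemma 3.2. Put

$$\kappa=\begin{cases}\dfrac{v_q}{2}\,a_\nu^{-q/(2\nu)}\displaystyle\int\rho^2\,d\mu_q,&\nu\le1,\\[3mm] 2^{q/2-1}v_q\,\mathbb E\big[(\det\Sigma)^{-1/2}\big]\displaystyle\int\rho^{1+\nu}\,d\mu_q,&\nu>1.\end{cases} \tag{19}$$

Let $Z_N(\theta)$ be the number of $k$ with $e_k\le n^{-2\nu}\psi(\theta)$.

**Theorem 4.1.** *Assume (1) and (17), and let $\rho$ be bounded. Then $0<\kappa<\infty$, and the following hold.*

(i) *The process $t\mapsto Z_N((t/N)^{1/q})$ converges in finite-dimensional distributions to a Poisson process of rate $\kappa$.*

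(ii) *If $\theta_N\to0$ and $N\theta_N^q\to\infty$, then $Z_N(\theta_N)/(N\theta_N^q)\to\kappa$ in probability.*

In particular, for $\nu>1$ and $u>0$,

$$\Pr\big(N^{2(\nu+1)/q}e_1>u\big)\to\exp(-\kappa u^{q/2}).$$

The expectation in (19) depends only on $q$ and $\nu$. We do not have a closed form for it.

**Theorem 4.2.** *Under the same assumptions, the empirical distribution of the numbers $N^{2\nu/q}e_k$ converges weakly, in probability, to the law of $\rho(x_1)^{-2\nu/q}\zeta$. Here $\zeta\ge0$ is independent of $x_1$. Its law depends only on $q$ and $\nu$ and is determined by*

$$\mathbb E\frac1{s+\zeta}=\mathbb E\frac1{s+V(s)},\qquad V(s)=\sup_{f\in C_c^\infty}\frac{f(0)^2}{I(f)+s^{-1}\sum_{y\in\Xi}f(y)^2},\quad s>0. \tag{20}$$

We first compare the spherical and Euclidean norms with sharp constants.

**Lemma 4.1.** *For every $\eta>0$, the following hold in the normal coordinates of any sufficiently small cap.*

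(i) *If $f$ is supported in the cap, then $\|f\|_K^2\le(1+\eta)I(f)$.*

(ii) *If $\gamma$ is finitely supported in the cap, annihilates $\mathcal P$, and has support of sufficiently small diameter, then $\|\gamma\|_*^2\le(1+\eta)J(\gamma)$.*

*Proof.* The operator $\mathcal L=(1-\Delta_{S^q})^\tau$ is pseudodifferential, with principal symbol $|\xi|_g^{2\tau}$. Near the centre of the cap, the metric and volume element are arbitrarily close to the Euclidean ones. Gårding's inequality (see [18]) therefore gives

$$|\langle\mathcal Lf,f\rangle-I(f)|\le\eta I(f)+C_\eta\|f\|_2^2$$

for $f$ supported in a small cap. By (17),

$$\big|\|f\|_K^2-\langle\mathcal Lf,f\rangle\big|\le\eta\langle\mathcal Lf,f\rangle+C_\eta\|f\|_2^2$$

for all $f$. On a cap of radius $r$ we have $\|f\|_2^2\le Cr^{2\tau}I(f)$. Thus $\|f\|_K^2/I(f)\to1$ uniformly as the cap shrinks, which proves (i).

For (ii), take a smooth $0\le\chi\le1$, equal to $1$ on the cap and supported in its double. The commutator $[\mathcal L^{1/2},\chi]$ has order $\tau-1$. By the preceding paragraph and interpolation, for a small enough cap,

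$$I(\chi f)\le(1+\eta/4)\|f\|_K^2+C\|f\|_2^2 .$$

Hence $\gamma(f)^2\le(1+\eta/2)J(\gamma)\|f\|_K^2$ if $f$ is orthogonal to all harmonics up to a sufficiently large fixed degree. On the finite-dimensional space of those harmonics, $I_Q(f)/\|f\|_K^2\to0$ uniformly as $Q$ shrinks, and we use (14). Adding the squared norms of $\gamma$ on the two orthogonal subspaces proves (ii). ∎

The next lemma shows that distant knots can be ignored. For a locally finite $Y\subset\mathbb R^q$ and $s>0$, put $I^s(f)=I(f)+s^{-1}\sum_{y\in Y}f(y)^2$. For $s=0$, put $I^0(f)=I(f)$ if $f|_Y=0$, and $I^0(f)=\infty$ otherwise.

**Lemma 4.2.** *Suppose that, for all large $R$, the set $Y$ meets every ball of radius $\ln R$ centred in $B_{4R}$. Let $\Lambda f=f(0)$, or let $\nu>1$ and $\Lambda f=\partial_wf(0)$. Then for $s\ge0$,*

$$\sup_{f\in C_c^\infty}\frac{(\Lambda f)^2}{I^s(f)}=\inf_\gamma\big\{J(\Lambda-\gamma)+s|\gamma|^2\big\}, \tag{21}$$

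*where $\gamma$ runs over the finitely supported measures on $Y$ for which $\Lambda-\gamma$ annihilates $\mathcal P$.*

By the Borel–Cantelli lemma, a homogeneous Poisson process satisfies the hypothesis almost surely.

*Proof.* The Cauchy–Schwarz inequality shows that the left side is at most the right side.

For the converse, let $\mathcal B=\{F\in H^\tau_{\rm loc}:I(F)<\infty\}$. Define $I^s_R$ as above, using only $Y\cap B_{4R}$, which contains a unisolvent set for large $R$. For $s>0$, embed $\mathcal B$ in $(\mathcal B/\mathcal P)\oplus\ell^2$ by

$$F\mapsto\big(F,\ s^{-1/2}F|_{Y\cap B_{4R}}\big).$$

The Hahn–Banach theorem writes $\Lambda=\Lambda_1+\gamma$, where $\Lambda_1$ annihilates $\mathcal P$ and $\|\Lambda_1\|^2+s|\gamma|^2$ is the squared norm of $\Lambda$ with respect to $I_R^s$. For $s=0$, extend $\Lambda$ to $\mathcal B/\mathcal P$ from the functions vanishing on $Y\cap B_{4R}$, with the same conclusion. Since $J(\Lambda_1)\le\|\Lambda_1\|^2$, there is $F\in\mathcal B$ with $I_R^s(F)\le1$ for which $(\Lambda F)^2$ is at least the right side of (21) minus $1/R$.

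Cover $B_{2R}$ by disjoint cubes of side $C\ln R$. If $C$ is large, each contains points of $Y$ that form, after rescaling, a small perturbation of a fixed unisolvent set. Apply the Bramble–Hilbert lemma in each cube and sum. This gives

$$\|F\|_{H^{[\tau]}(B_{2R})}^2\le C(\ln R)^{2\tau}\Big(I(F)+\sum_{y\in Y\cap B_{4R}}F(y)^2\Big)\le C_s(\ln R)^{2\tau}. \tag{22}$$

Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\le1$ is smooth, equals $1$ on $B_1$ and is supported in $B_2$. Put $\sigma=\tau-[\tau]$ if this is positive, and $\sigma=1$ otherwise. The Leibniz rule gives

$$I(\chi_RF)^{1/2}\le I(F)^{1/2}+CR^{-\sigma}\|F\|_{H^{[\tau]}(B_{2R})}. \tag{23}$$

To check the fractional case, let $g=\nabla^{[\tau]}F$ and order each pair of points so that $\chi_R(x)\le\chi_R(y)$. Write

$$(\chi_Rg)(x)-(\chi_Rg)(y)=\chi_R(x)(g(x)-g(y))+(\chi_R(x)-\chi_R(y))g(y).$$

The second term requires $y\in B_{2R}$, and

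$$\int|\chi_R(x)-\chi_R(y)|^2|x-y|^{-q-2\sigma}dx\le CR^{-2\sigma}.$$

The other Leibniz terms have $H^1$ norm at most $CR^{-1}\|F\|_{H^{[\tau]}(B_{2R})}$. This proves (23).

By (22) and (23), $I^s(\chi_RF)\le1+o(1)$, while $\Lambda(\chi_RF)=\Lambda F$. Mollify, and restore the finitely many values on $Y$ by small multiples of bumps. Letting $R\to\infty$ proves (21). ∎

For $0\in Y$ and $z\notin Y$ near $0$, define

$$V_R^-(z,Y)=\sup\{f(z)^2/I(f):\ f\in H^\tau,\ \operatorname{supp}f\subset B_R,\ f|_Y=0\},$$

$$V_R^+(z,Y)=\inf\{J(\delta_z-\gamma):\ \operatorname{supp}\gamma\subset Y\cap B_R,\ \delta_z-\gamma\text{ annihilates }\mathcal P\}.$$

Both depend only on $Y\cap B_R$, and $V_R^-\le V_R^+$.

**Lemma 4.3.** *Let $Y\ni0$ satisfy the hypothesis of Lemma 4.2. Put $\Phi(w)=2a_\nu|w|^{2\nu}$ for $\nu\le1$. For $\nu>1$, let $\Phi(w)$ be the supremum in (18) with $Y$ in place of $\Xi\cup\{0\}$. Then for $w\ne0$,*

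$$\lim_{R\to\infty}\liminf_{\theta\to0}\frac{V_R^-(\theta w,Y)}{\psi(\theta)}=\lim_{R\to\infty}\limsup_{\theta\to0}\frac{V_R^+(\theta w,Y)}{\psi(\theta)}=\Phi(w).$$

*Proof.* The set $Y$ contains a unisolvent set $U\ni0$. For $\nu\le1$, apply Lemmas 2.2 and 3.2.

For $\nu>1$, the lower bound follows from $f(\theta w)/\theta\to\partial_wf(0)$ for each $f$ in (18). For the upper bound, let $\Lambda f=\partial_wf(0)$. Choose $\gamma$ nearly attaining the infimum in (21) with $s=0$. The measure

$$\beta_{\theta w}+\theta\Big(\sum_{y\in U}\partial_wp_y(0)\delta_y-\gamma\Big)$$

is admissible for $V_R^+$ when $R$ is large. After division by $\theta$, it converges to $\Lambda-\gamma$ by Lemma 3.2. ∎

*Proof of Theorem 4.1.* We first work with a Poisson sample of mean $N$. Let $\theta\to0$, with $m=N\theta^q$ bounded away from $0$. Put $T=n^{-2\nu}\psi(\theta)$, and let $Z$ count the eigenvalues not exceeding $T$. By (7) and Lemma 2.3,

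$$\mathbb EZ\le Cm. \tag{24}$$

Fix, in this order, a small $\eta$ and large numbers $\ell,L,R$. Call a nonnegative random variable *negligible* if the upper limit of its expectation divided by $m$ has a bound that is independent of $R$ and tends to $0$ as $L\to\infty$.

*Step 1: close pairs.* Choose finitely many disjoint caps covering all but area $L^{-2q}$ of the sphere. Take them so small that Lemma 4.1 applies and that their normal coordinates distort lengths and volumes by at most a factor $1+\eta$.

Call two knots a *close pair* if their distance is at most $L\theta/n$. Call the pair *interior* if it lies in one of the caps, at distance more than $5R/n$ from its boundary. Order an interior pair $x,x'$ lexicographically. Put $z=n(x'-x)$, and let $Y$ consist of the points $n(y-x)$, where $y$ runs over the knots of the cap other than $x'$. Define

$$Z^+=\#\{\text{interior pairs}:V_R^+(z,Y)\le2(1-4\eta)\psi(\theta)\},$$

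$$Z^-=\#\{\text{interior pairs}:V_R^-(z,Y)\le2(1+4\eta)\psi(\theta)\}.$$

Then $Z^+\le Z^-$.

Call an interior pair *isolated* if there is no third knot within $L^{-2}/n$ and no other close pair within $4R/n$. By the Mecke formula, the expected number of close pairs that are not isolated is at most $(CL^{-q}+o(1))m$. So this number is negligible. By Lemma 2.3, the number of $\ell\theta$-irregular knots that belong to no close pair is also negligible.

*Step 2: different pairs are almost orthogonal.* For each pair $a$ counted by $Z^+$, let $\gamma_a$ be the minimizing measure $\delta_z-\gamma$, transferred to the sphere. For each interior pair $a$ not counted by $Z^-$, let $f_a$ be the extremal function, normalized by $f_a(x')=1$. Lemma 4.1 gives

$$\|\gamma_a\|_*^2\le2(1-3\eta)T,\qquad\|f_a\|_K^2\le\frac{1-2\eta}{2T}. \tag{25}$$

Let $g_a$ denote either of the families $T^{-1/2}\gamma_a$ and $T^{1/2}f_a$, in its own Hilbert space. We claim that

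$$\mathbb E\sum_{a\ne b\ \text{isolated}}\langle g_a,g_b\rangle^2=o(m). \tag{26}$$

Divide the caps into cells of side $1/n$. For a cell $Q$, let $s_Q(g)$ be the supremum of $\langle g,g'\rangle^2$ over all vectors $g'$ of the given family that can arise from a pair with first knot in $Q$. Choose one such vector for each cell, and split the cells into a bounded number of well separated classes. Lemma 3.1 or Lemma 2.1 bounds the Gram matrix of the chosen vectors by a constant $C'$ independent of $N$ and of the choice. Hence $\sum_Qs_Q(g)\le C'\|g\|^2$.

The vector $g_a$ depends only on knots within $R/n$ of $a$. Close pairs farther than $4R/n$ away are independent of these knots, and their expected number in one cell is at most $C(L\theta)^q$. By the Mecke formula, the left side of (26) is $O(m\theta^q)$, as claimed.

Consequently, the off-diagonal part of either Gram matrix has, in expectation, only $o(m)$ eigenvalues of modulus greater than $\eta/2$.

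*Step 3: comparison of the counts.* For an isolated pair $a$, take a bump $\phi_a$ equal to $1$ at its two knots and $0$ at all others. The bumps can be chosen with disjoint supports and $\|\phi_a\|_K^2\le C_Ln^{2\nu}$.

If $a$ is counted by $Z^+$, then (25) gives $\gamma_a(\phi_a)=o(1)$. Thus $\gamma_a$ has weights $1$ and $-1+o(1)$ on the pair, and $|\gamma_a|^2\ge2-o(1)$. These measures have disjoint supports. By (25) and Step 2, $\|\gamma\|_*^2\le T|\gamma|^2$ on a subspace of their span of negligible codimension. Therefore

$$Z\ge Z^+-\text{a negligible term}. \tag{27}$$

For the reverse inequality, restrict the data $y$ by the following conditions:

- $y=0$ on close pairs that are not isolated;
- $y=0$ at $\ell\theta$-irregular knots outside close pairs;
- $y_x=y_{x'}$ on the pairs counted by $Z^-$.

Such data are interpolated by

$$f=\sum_{a\text{ isolated, not counted by }Z^-}(y_{x'}-y_x)f_a+\sum_{a\text{ isolated}}y_x\phi_a+f_0,$$

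where $f_0$ is the interpolant from (7) for the data outside close pairs.

We have $(y_{x'}-y_x)^2\le2(y_x^2+y_{x'}^2)$. After a negligible number of further linear conditions, (25) and Step 2 bound the squared norm of the first sum by $(1-\eta)|y|^2/T$. The second sum has squared norm $o(|y|^2/T)$. Finally,

$$\|f_0\|_K^2\le C\frac{\psi(\theta)}{\psi(\ell\theta)}\frac{|y|^2}{T}\le C\ell^{-\min(\nu,1)}\frac{|y|^2}{T}.$$

If $\ell$ is large in terms of $\eta$, we obtain $\|f\|_K^2<|y|^2/T$ for $y\neq0$. By (4),

$$Z\le Z^-+\text{a negligible term}. \tag{28}$$

*Step 4: the means.* Apply the Mecke formula to $Z^\pm$ and substitute $z=\theta w$. Up to the coordinate distortion, $\mathbb EZ^\pm/m$ is the integral of

$$\rho(x)\rho(x+\theta w/n)\,\Pr\big(V_R^\pm(\theta w,Y)\le2(1\mp4\eta)\psi(\theta)\big)$$

over the caps and over a half-ball of radius $L$ in $w$. Translations are continuous in $L^1$. At a Lebesgue point $x$, the process $Y\setminus\{0\}$ in $B_R$ converges in total variation to a Poisson process of intensity $\rho(x)$.

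Let $N\to\infty$, then $R\to\infty$, then $L\to\infty$. By Lemma 4.3, the resulting lower and upper limits of $\mathbb EZ^\pm/m$ lie within a factor $1+O(\eta)$ of

$$\frac12\int\rho(x)^2\,\mathbb E\operatorname{vol}\{w:\Phi_x(w)\le2\}\,d\mu_q(x), \tag{29}$$

where $\Phi_x$ corresponds to the intensity $\rho(x)$.

For $\nu\le1$ the volume is $v_qa_\nu^{-q/(2\nu)}$. For $\nu>1$, scaling shows that $\Phi_x(w)$ has the law of $\rho(x)^{-2(\nu-1)/q}w^\top\Sigma w$. The volume is then $2^{q/2}v_q\rho(x)^{\nu-1}(\det\Sigma)^{-1/2}$. Thus (29) equals $\kappa$. It is positive, and (24) and (27) show that it is finite.

It follows from (27) and (28) that the parameters can be chosen to make both

$$\limsup_N\frac{\mathbb E|Z-Z^+|}{m}\qquad\text{and}\qquad\limsup_N\Big|\frac{\mathbb EZ^+}{m}-\kappa\Big| \tag{30}$$

arbitrarily small.

*Step 5: the distributions.* Whether a pair is counted by $Z^+$ depends only on knots within $R/n$ of it. The expected number of couples of distinct close pairs within $4R/n$ of one another, including those sharing a knot, is $O(N\theta^{2q})$. Hence $\operatorname{Var}Z^+=O(m)$. With (30), this proves (ii).

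Now take finitely many values $\theta=(t/N)^{1/q}$. The corresponding sets of counted pairs are nested, so the increments of $Z^+$ count disjoint classes of pairs. In the Mecke formula for a mixed factorial moment, the contribution of mutually distant pairs factorizes. Every other tuple contains a group of at least two neighbouring pairs. Such a group contributes $O(N\theta^{2q})=o(1)$, and each remaining group contributes $O(1)$. The mixed factorial moments are therefore the corresponding products of means, up to $o(1)$. So the increments are asymptotically independent and Poisson, and (30) proves (i).

Finally, with probability tending to $1$, the first $N$ knots lie between nested Poisson samples of means $N\pm N^{2/3}$. The eigenvalue counts are ordered by interlacing. The same threshold corresponds to $\theta(1+o(1))$ for these two samples, so their counts have the same limits. The conclusions therefore hold for $Z_N$. ∎

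*Proof of Theorem 4.2.* Let $s>0$. By the Schur complement formula, the first diagonal entry of $(n^{2\nu}A+s)^{-1}$ is $1/(s+V_N)$, where

$$V_N=\min_\gamma\big\{n^{2\nu}\|\delta_{x_1}-\gamma\|_*^2+s|\gamma|^2\big\}=\sup_f\frac{f(x_1)^2}{n^{-2\nu}\|f\|_K^2+s^{-1}\sum_{i>1}f(x_i)^2}$$

and $\gamma$ is supported on $x_2,\dots,x_N$.

Restrict $f$ and $\gamma$ to the cap of radius $R/n$ about $x_1$, and require $\delta_{x_1}-\gamma$ to annihilate $\mathcal P$. By Lemma 4.1, up to factors $1+\eta$, this places $V_N$ between the two sides of (21) with supports restricted to $B_R$. Here $Y$ is the set of the other knots, magnified by $n$.

Almost surely, $x_1$ is a Lebesgue point with $\rho(x_1)>0$. Given $x_1$, the set $Y\cap B_R$ then converges in total variation to a Poisson process of intensity $\rho(x_1)$. Let $N\to\infty$, then $R\to\infty$ and $\eta\to0$. Lemma 4.2 and scaling give

$$\mathbb E\frac1N\sum_{k=1}^N\frac1{s+n^{2\nu}e_k}\ \longrightarrow\ \mathbb E\frac1{s+\rho(x_1)^{-2\nu/q}\,V\big(s\rho(x_1)^{2\nu/q}\big)}, \tag{31}$$

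where $\Xi$ is independent of $x_1$.

By interlacing, changing one knot changes the average on the left by at most $2/(Ns)$. Its variance thus tends to $0$ by the Efron–Stein inequality. The empirical distributions are tight by (16), and a measure on $[0,\infty)$ is determined by its Stieltjes transform at $s>0$. Hence they converge weakly in probability.

Taking $\rho$ constant shows that (20) defines a probability law. For general $\rho$, the right side of (31) is the Stieltjes transform of the law of $\rho(x_1)^{-2\nu/q}\zeta$. ∎
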